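\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\newcommand{\wto}{\rightharpoonup}

\title{A short proof of variational convergence for regularized control
problems in coefficients for a Hammerstein system with anisotropic
$p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an optimal control problem of Durante, Kupenko and Manzo, in which a
Dirichlet problem for the anisotropic $p$-Laplacian, $2\le p<\infty$, on a
bounded Lipschitz domain is coupled with a Hammerstein equation. The control
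is the matrix of anisotropy, subject to ellipticity and $BV$ bounds. For a
positive integral operator with kernel in $L^p$ and a power nonlinearity, we
give a short proof of their theorem that this problem is the variational limit
of its two-parameter regularizations. The proof rests on one a priori estimate
and on the compactness of the integral operator. We also reprove their
existence theorem for abstract operators of semi-bounded variation, with the
right inverse assumed there needed only to provide an admissible triplet.
\end{abstract}

\section{Introduction}

Our purpose is to give short proofs of the main results of \cite{DKM}. They
concern the optimal control problem (OCP)
\begin{equation}\label{cost}
I(A,y,z)=\int_\Omega|z-z_d|^2\,dx\longrightarrow\inf
\end{equation}
under the constraints
\begin{gather}
-\operatorname{div}\big(|A^{1/2}\nabla y|^{p-2}A\nabla y\big)=f
\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad A\in\Aad,
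\label{pde}\\
z+BF(y,z)=0\ \text{ in }\Omega.\label{ham}
\end{gather}
Here $\Omega$ is a bounded Lipschitz domain, $2\le p<\infty$, $q=p/(p-1)$,
$f\in L^2(\Omega)$ and $z_d\in L^p(\Omega)$. The operator
$B:L^q(\Omega)\to L^p(\Omega)$ is linear and positive, $F$ is nonlinear, and
$\Aad$ is a nonempty class of uniformly elliptic symmetric matrices whose
square roots are bounded in $L^\infty$ and in $BV$.

For $p>2$ the weight $|a|^{p-2}$ vanishes at the origin and is unbounded at
infinity. Casas, Kogut and Leugering \cite{CKL} removed both features by using
the weight $(\e+\mathcal F_k(|a|^2))^{(p-2)/2}$, where $\mathcal F_k$ is a
truncation at height about $k^2$. The same device was applied to variational
inequalities in \cite{KM} and to fractional operators in \cite{AW}. Related
truncations are used in numerical analysis \cite{DFTW,BDS}. Durante, Kupenko
and Manzo \cite{DKM} regularized both \eqref{pde} and \eqref{ham} in this way,
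taking for $B$ a positive integral operator with kernel in
$L^p(\Omega\times\Omega)$ and $F(y,z)=|y|^{p-2}y+|z|^{p-2}z$. Their main
result \cite[Theorem~8]{DKM} says that \eqref{cost}--\eqref{ham} is the
variational limit of the regularized problems as $\e\to0$ and $k\to\infty$.

The only earlier proof known to us is the one in \cite{DKM}. It estimates the
sets on which the truncation is active, uses equi-integrability and two lemmas
of Zhikov, and obtains strong convergence of $z$ from a separate monotonicity
argument. It also uses that $B$ takes unbounded sets to unbounded sets (see
the proofs of Propositions~7 and~9 there). This property fails, because $B$ is
compact.

We use the compactness instead. Write $g$ for the regularized version of
$a\mapsto|a|^{p-2}a$. The inequality
\[
|g(a)|^q\le C\big(1+g(a)\cdot a\big)
\]
holds uniformly in $\e$ and $k$, so the energy estimates bound $g(y)$ and
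$g(z)$ in $L^q(\Omega)$. Thus $z=-B(g(y)+g(z))$ stays in a compact subset of
$L^p(\Omega)$, and one can pass to the limit in the Hammerstein equation
pointwise.

The tools are classical. We treat the elliptic equation by Minty's method
\cite{Minty}, as in \cite{DKM}. Estimating $g(z)$ through $\int g(z)z$ is in
the spirit of Br\'ezis and Browder \cite{BB}, and our Poincar\'e inequality is
a version of the modular inequality of Gossez \cite{Gossez}. What we add is
the observation that these tools give bounds independent of $\e$ and $k$, and
that these bounds suffice.

Section~4 reproves the existence theorem \cite[Theorem~3]{DKM} for abstract
$B$ and $F$. Section~5 contains the a priori estimate, and Section~6 the main
result, Theorem~\ref{main}. These two sections do not depend on Section~4.
Four elementary inequalities are checked in the Appendix.

\section{Notation and preliminaries}

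Throughout, $\Omega\subset\R^N$, $N\ge1$, is open and bounded with Lipschitz
boundary, and $p,q,f,z_d$ are as above. We write $\|\cdot\|_r$ for the norm of
$L^r(\Omega)$ and $\langle u,v\rangle=\int_\Omega uv\,dx$. Subsequences are
not relabelled. We use two standard facts.
\begin{enumerate}
\item[(i)] A continuous, strictly monotone, coercive operator from a separable
reflexive Banach space to its dual is bijective (the Browder--Minty theorem,
\cite[Chapter~2]{Lions}).
\item[(ii)] If $y\in H^1_0(\Omega)$ and $\nabla y\in L^p(\Omega)^N$, then
$y\in W^{1,p}_0(\Omega)$. Indeed, the zero extension of $y$ lies in
$W^{1,p}(\R^N)$, and on a Lipschitz domain this characterizes
$W^{1,p}_0(\Omega)$ \cite[Theorem~5.29]{AF}.
\end{enumerate}

\medskip\noindent\textit{Admissible controls.}
Fix $\alpha,\gamma>0$ and $\xi_1,\xi_2\in L^\infty(\Omega)\cap BV(\Omega)$
with $\alpha\le\xi_1\le\xi_2$. The class $\Aad$, assumed nonempty, consists of
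the measurable symmetric matrix fields $A$ such that
\[
\xi_1^2|\eta|^2\le A\eta\cdot\eta\le\xi_2^2|\eta|^2\ \text{ a.e., for all }
\eta\in\R^N,\qquad A^{1/2}\in BV,\quad\int_\Omega|DA^{1/2}|\le\gamma .
\]
We write $A_n\to A$ if $A_n^{1/2}\to A^{1/2}$ weakly-$*$ in $BV$; this
includes convergence in $L^1$. By compactness in $BV$ and lower semicontinuity
of the variation \cite[Chapter~3]{AFP}, every sequence in $\Aad$ has a
subsequence that converges in this sense, and a.e., to an element of $\Aad$.

\medskip\noindent\textit{Anisotropic operators.}
Let $r\ge2$. A \emph{radial map of order $r$} is a map $g(a)=m(|a|)a$, where
$m$ is continuous and nondecreasing on $[0,\infty)$ and
$c^{-1}t^{r-2}\le m(t)\le c\,t^{r-2}$ for some $c>0$ and all $t>0$. We apply
$g$ to both vectors and scalars. It is the gradient of a strictly convex
function, hence strictly monotone. By (i), for each $A\in\Aad$ there is
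exactly one $y=y(A,g)\in W^{1,r}_0(\Omega)$ with
\begin{equation}\label{weak}
\int_\Omega g(A^{1/2}\nabla y)\cdot A^{1/2}\nabla\varphi\,dx
=\langle f,\varphi\rangle\qquad\forall\,\varphi\in W^{1,r}_0(\Omega).
\end{equation}
The weak form of \eqref{pde} is the case $g_0(a)=|a|^{p-2}a$, of order $p$.

\begin{lemma}\label{minty}
Let radial maps $g_n$ converge locally uniformly to a radial map $g$ of order
$r$, and let $A_n,A\in\Aad$ with $A_n\to A$ a.e. If $y_n=y(A_n,g_n)\wto y$ in
$H^1_0(\Omega)$ and $y\in W^{1,r}_0(\Omega)$, then $y=y(A,g)$.
\end{lemma}

\begin{proof}
For $\varphi\in C_0^\infty(\Omega)$, monotonicity and \eqref{weak} give
\[
\int_\Omega A_n^{1/2}g_n(A_n^{1/2}\nabla\varphi)\cdot\nabla(\varphi-y_n)\,dx
\ge\langle f,\varphi-y_n\rangle .
\]
The first factor converges boundedly a.e., hence in $L^2$. So the inequality
holds with $A,g,y$ in place of $A_n,g_n,y_n$, and then, by density, for all
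$\varphi\in W^{1,r}_0(\Omega)$. Take $\varphi=y\pm t\psi$, divide by $t$ and
let $t\downarrow0$.
\end{proof}

\medskip\noindent\textit{Equations of Hammerstein type.}
In Section~4 the operators $B:L^q(\Omega)\to L^p(\Omega)$ and
$F:W^{1,p}_0(\Omega)\times L^p(\Omega)\to L^q(\Omega)$ satisfy the following
hypotheses from \cite{DKM}, in which $Y_0$ is any bounded subset of
$W^{1,p}_0(\Omega)$.
\begin{enumerate}
\item[(H1)] $B$ is linear and bounded, and $\langle Bu,u\rangle>0$ for
$u\ne0$.
\item[(H2)] (Uniformly semi-bounded variation.) For $y\in Y_0$ and
$\|z\|_p,\|w\|_p\le R$,
\[
\langle F(y,w)-F(y,z),w-z\rangle\ge-\omega(R,[w-z]).
\]
Here $\omega$ is continuous and may depend on $Y_0$, $\omega(R,t)=o(t)$ as
$t\downarrow0$, and $[\,\cdot\,]$ is a seminorm that is compact with respect
to $\|\cdot\|_p$, so that $z_n\wto z$ implies $[z_n-z]\to0$.
\item[(H3)] $t\mapsto\langle F(y,z+th),h\rangle$ is continuous for small
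$t\ge0$, for all $y,z,h$.
\item[(H4)] There is $\lambda=\lambda(Y_0)>0$ with
$\langle F(y,z),z\rangle\ge0$ for $y\in Y_0$ and $\|z\|_p>\lambda$.
\item[(H5)] If $y_n\wto y$ in $W^{1,p}_0(\Omega)$, then $F(y_n,z)\to F(y,z)$
in $L^q(\Omega)$ for every $z$.
\end{enumerate}
If (H1)--(H4) hold and $B$ has a right inverse, then \eqref{ham} has a
solution $z\in L^p(\Omega)$ for every $y$. This is \cite[Theorem~1.2.1]{AMJ},
as quoted in \cite[Theorem~1]{DKM}. We use it only for the last sentence of
Theorem~\ref{exist}.

\section{Setting of the optimal control problem}

The set of admissible triplets is
\[
\Xi=\big\{(A,y,z):\ A\in\Aad,\ \ y=y(A,g_0),\ \ z\in L^p(\Omega),\ \
z+BF(y,z)=0\big\},
\]
and the OCP \eqref{cost}--\eqref{ham} is to minimize $I$ over $\Xi$.

\begin{definition}
Triplets $(A_n,y_n,z_n)$ \emph{$\tau$-converge} to $(A,y,z)$ if $A_n\to A$,
$y_n\wto y$ in $W^{1,p}_0(\Omega)$ and $z_n\wto z$ in $L^p(\Omega)$. They
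\emph{$\tau_1$-converge} if the same holds with $H^1_0(\Omega)$ and
$L^2(\Omega)$ in place of these two spaces.
\end{definition}

\section{Existence of optimal solutions}

\begin{theorem}\label{exist}
Assume \textup{(H1)--(H5)}. If $\Xi\ne\emptyset$, then $I$ attains its minimum
on $\Xi$. In particular, this is so if $B$ has a right inverse.
\end{theorem}

\begin{proof}
Let $(A_n,y_n,z_n)$ be a minimizing sequence and put $u_n=F(y_n,z_n)$. Since
$\alpha^p\|\nabla y_n\|_p^p\le\langle f,y_n\rangle$, the set $Y_0=\{y_n\}$ is
bounded. If $z_n\ne0$, then
$\langle u_n,z_n\rangle=-\langle Bu_n,u_n\rangle<0$, so $\|z_n\|_p\le\lambda$
by (H4). Hence a subsequence $\tau$-converges to some $(A,y,z)$, with
$A_n\to A\in\Aad$ a.e., and $y=y(A,g_0)$ by Lemma~\ref{minty}.

For $\|w\|_p\le R:=\lambda+1$, hypothesis (H2) reads
\begin{equation}\label{sb}
\langle u_n,w\rangle+\langle Bu_n,u_n\rangle
\le\langle F(y_n,w),w-z_n\rangle+\omega(R,[w-z_n]).
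\end{equation}
The right side converges by (H5), so $\sup_n\langle u_n,w\rangle<\infty$. By
the uniform boundedness principle we may assume $u_n\wto u$ in $L^q(\Omega)$,
and then $z=-Bu$. The form $\langle Bu,u\rangle$ is convex and continuous,
hence weakly lower semicontinuous, so \eqref{sb} gives
\[
\langle u,w-z\rangle\le\langle F(y,w),w-z\rangle+\omega(R,[w-z]).
\]
Take $w=z\pm th$, divide by $t$ and let $t\downarrow0$. By (H3), $u=F(y,z)$.
Thus $(A,y,z)\in\Xi$, and it is optimal because $I$ is weakly lower
semicontinuous in $z$.
\end{proof}

\begin{remark}
A right inverse defined on all of $L^p(\Omega)$ can exist only for $p=2$.
Indeed, $B^*$ then embeds $L^q$ isomorphically in $L^p$, while $L^p$ has
type~2 and $L^q$, $q<2$, does not \cite{AK}. This is why we assume only
$\Xi\ne\emptyset$. For $p=2$ the cost itself bounds $z_n$, so the proof needs
only $\langle Bu,u\rangle\ge0$ in (H1).
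\end{remark}

\section{Regularization of the OCP}

From now on we drop (H1)--(H5) and take, as in \cite[Section~5]{DKM},
\begin{equation}\label{data}
\begin{gathered}
(Bu)(x)=\int_\Omega K(x,t)u(t)\,dt,\qquad K\in L^p(\Omega\times\Omega),\qquad
\langle Bu,u\rangle\ge0\quad\forall\,u\in L^q(\Omega),\\
F(y,z)=g_0(y)+g_0(z).
\end{gathered}
\end{equation}
The operator $B:L^q(\Omega)\to L^p(\Omega)$ is bounded by H\"older's
inequality. It is also compact: if $u_n\wto u$, then $Bu_n\to Bu$ a.e., with
the majorant $\|K(x,\cdot)\|_p\sup_n\|u_n\|_q$, which lies in $L^p(\Omega)$.

For each integer $k\ge1$ let $\mathcal F_k$ be a continuous nondecreasing
function on $[0,\infty)$ with $\mathcal F_k(t)=t$ for $t\le k^2$ and
$\mathcal F_k\le k^2+1$. The truncations of \cite{DKM} are of this kind. Fix
any $\e_0>0$. For $\mu=(\e,k)$ with $0<\e\le\e_0$, put
\[
g_\mu(a)=\big(\e+\mathcal F_k(|a|^2)\big)^{\frac{p-2}{2}}a,\qquad
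E_\mu(a)=g_\mu(a)\cdot a .
\]
Then $g_\mu$ is a radial map of order $r=2$. We also admit the value
$\mu_0=(0,\infty)$, with $\mathcal F_\infty(t)=t$, for which $g_{\mu_0}=g_0$
and $r=p$. Note that $g_\mu\to g_0$ locally uniformly as $\mu\to\mu_0$, that
is, as $\e\to0$ and $k\to\infty$.

The regularized OCP is to minimize $I$ over the set $\Xi_\mu$ of triplets
$(A,y,z)$ such that
\begin{equation}\label{reg}
A\in\Aad,\qquad y=y(A,g_\mu),\qquad z\in L^r(\Omega),\qquad
z+B\big(g_\mu(y)+g_\mu(z)\big)=0 .
\end{equation}
Thus $\Xi_{\mu_0}=\Xi$. Below, $C$ denotes constants that depend on the data
and on $\e_0$, but not on $\mu$ or $A$.

\begin{proposition}\label{ineq}
For every $\mu$, the maps $g=g_\mu$ and $E=E_\mu$ satisfy
\begin{align}
|g(a)|\,|b|&\le E(a)+E(b),\label{young}\\
E(\theta a)&\le(2\theta)^pE(a)\qquad(\theta\ge1),\label{double}\\
|a|^2+|g(a)|^q&\le C\big(1+E(a)\big),\label{key}\\
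\int_\Omega E(v)\,dx&\le C\int_\Omega E(\nabla v)\,dx
\qquad(v\in H^1_0(\Omega)).\label{poincare}
\end{align}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proposition}\label{bound}
For every $\mu$ and every $A\in\Aad$ there is exactly one pair $(y,z)$ with
$(A,y,z)\in\Xi_\mu$. It satisfies
\begin{equation}\label{apriori}
\int_\Omega E_\mu(\nabla y)\,dx+\|\nabla y\|_2+\|g_\mu(y)\|_q+\|g_\mu(z)\|_q
\le C .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $\mu$. The state $y=y(A,g)$ is given by \eqref{weak}. Let
$r'=r/(r-1)$. In the unknown $v=g(z)\in L^{r'}(\Omega)$, the equation in
\eqref{reg} becomes
\begin{equation}\label{inv}
g^{-1}(v)+Bv=-Bg(y).
\end{equation}
The function $g^{-1}$ is continuous and strictly increasing on $\R$, with
$|g^{-1}(s)|$ comparable to $|s|^{r'-1}$. Also $L^{r'}\subset L^q$ and
$L^p\subset L^r$. So the left side of \eqref{inv} is a continuous, strictly
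monotone, coercive operator from $L^{r'}(\Omega)$ to $L^r(\Omega)$, and (i)
gives a unique solution.

Put $e=\int_\Omega E(\nabla y)\,dx$. Ellipticity and \eqref{double}, then
\eqref{weak} with $\varphi=y$, and finally \eqref{key} give
\[
e\le C\int_\Omega E(A^{1/2}\nabla y)\,dx=C\langle f,y\rangle
\le C\|\nabla y\|_2\le C(1+e)^{1/2}.
\]
So $e$ and $\|\nabla y\|_2$ are bounded. By \eqref{key} and \eqref{poincare},
$\|g(y)\|_q^q\le C(1+e)\le C$. Testing \eqref{inv} with $v$ and using
$\langle Bv,v\rangle\ge0$, we get
\[
\int_\Omega E(z)\,dx\le-\langle Bg(y),v\rangle\le C\|v\|_q .
\]
Now \eqref{key} yields $\|v\|_q^q\le C(1+\|v\|_q)$. Since $q>1$, this bounds
$\|v\|_q$.
\end{proof}

\section{Asymptotic analysis of the regularized OCP}

\begin{proposition}\label{compact}
Suppose that either $\mu_n=\mu$ for all $n$, or $\mu_n\to\mu=\mu_0$. Then
every sequence $(A_n,y_n,z_n)\in\Xi_{\mu_n}$ has a subsequence that
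$\tau_1$-converges to some $(A,y,z)\in\Xi_\mu$, with $z_n\to z$ strongly in
$L^p(\Omega)$.
\end{proposition}

\begin{proof}
Write $g_n=g_{\mu_n}$, $E_n=E_{\mu_n}$ and $u_n=g_n(y_n)+g_n(z_n)$. In both
cases $g_n\to g_\mu$ locally uniformly. By \eqref{apriori} and Rellich's
theorem we may assume that
\[
A_n\to A\in\Aad\ \text{ (also a.e.)},\qquad
y_n\wto y\ \text{ in }H^1_0(\Omega),\qquad y_n\to y\ \text{ a.e.},\qquad
u_n\wto u\ \text{ in }L^q(\Omega).
\]

\textit{Step 1. The Hammerstein equation.} Since $B$ is compact,
$z_n=-Bu_n\to z:=-Bu$ in $L^p(\Omega)$, and a.e.\ along a subsequence. Hence
$u_n\to g_\mu(y)+g_\mu(z)$ a.e. A weak limit and an a.e.\ limit coincide, so
$u=g_\mu(y)+g_\mu(z)$. This is the equation in \eqref{reg}.

\textit{Step 2. The elliptic equation.} If $\mu\ne\mu_0$, then $r=2$ and
Lemma~\ref{minty} gives $y=y(A,g_\mu)$. If $\mu=\mu_0$, the lemma applies once
we know that $y\in W^{1,p}_0(\Omega)$. For $M>0$ consider the bounded field
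$\eta=\frac12\nabla y\,\mathbf 1_{\{|\nabla y|\le M\}}$. By \eqref{young} and
\eqref{apriori},
\[
\int_\Omega g_n(\eta)\cdot\nabla y_n\,dx\le\int_\Omega E_n(\eta)\,dx+C .
\]
In the limit this reads $2\|\eta\|_p^p\le\|\eta\|_p^p+C$. Letting
$M\to\infty$ gives $\nabla y\in L^p(\Omega)^N$, and $y\in W^{1,p}_0(\Omega)$
by (ii).
\end{proof}

We use the notion of variational limit from \cite{KL}, in the form of
\cite[Definition~6]{DKM}.

\begin{definition}\label{varlim}
The problem $\inf_\Xi I$ is the \emph{variational limit} of the problems
$\inf_{\Xi_\mu}I$ as $\mu\to\mu_0$ if the following two conditions hold.
\begin{enumerate}
\item[(d)] If $\mu_n\to\mu_0$ and $(A_n,y_n,z_n)\in\Xi_{\mu_n}$
$\tau_1$-converge to $(A,y,z)$, then $(A,y,z)\in\Xi$ and
$I(A,y,z)\le\liminf_nI(A_n,y_n,z_n)$.
\item[(dd)] Every $(A,y,z)\in\Xi$ is the $\tau_1$-limit, as $\mu\to\mu_0$, of
triplets $(A_\mu,y_\mu,z_\mu)\in\Xi_\mu$ with
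$\limsup_{\mu\to\mu_0}I(A_\mu,y_\mu,z_\mu)\le I(A,y,z)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Let $B$ and $F$ be as in \eqref{data}. Then the OCP \eqref{cost}--\eqref{ham}
is the variational limit of the regularized OCPs as $\e\to0$ and $k\to\infty$.
In both \textup{(d)} and \textup{(dd)} the third components converge strongly
in $L^p(\Omega)$, and so the costs converge.
\end{theorem}

\begin{proof}
(d) Apply Proposition~\ref{compact} to an arbitrary subsequence. The limit it
provides must be $(A,y,z)$. Hence $(A,y,z)\in\Xi$, and $z_n\to z$ in
$L^p(\Omega)$ along the whole sequence.

(dd) Let $(A,y_\mu,z_\mu)$ be the element of $\Xi_\mu$ with control $A$. By
Proposition~\ref{compact}, every sequence $\mu_n\to\mu_0$ has a subsequence
along which these triplets $\tau_1$-converge, with $z_{\mu_n}$ converging in
$L^p(\Omega)$, to an element of $\Xi$ with control $A$. By
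Proposition~\ref{bound}, the only such element is $(A,y,z)$. So the whole
family converges to it.
\end{proof}

\begin{corollary}
Under \eqref{data}, $I$ attains its minimum on $\Xi$ and on every $\Xi_\mu$,
and $\min_{\Xi_\mu}I\to\min_\Xi I$ as $\mu\to\mu_0$. If $\mu_n\to\mu_0$, every
sequence of minimizers on $\Xi_{\mu_n}$ has a subsequence that
$\tau_1$-converges to a minimizer on $\Xi$.
\end{corollary}

\begin{proof}
For existence, apply Proposition~\ref{compact} to a minimizing sequence, with
$\mu$ fixed. If $\mu_n\to\mu_0$, the same proposition gives a subsequence of
minimizers converging to some $(A,y,z)\in\Xi$. Along it,
$I(A,y,z)=\lim_n\min_{\Xi_{\mu_n}}I\le\min_\Xi I$ by (dd). So $(A,y,z)$ is
optimal and equality holds. As the sequence $\mu_n$ was arbitrary, the minima
converge.
\end{proof}

\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{ineq}.}
Both $|g(a)|$ and $E(a)=|g(a)||a|$ are increasing functions of $|a|$. So
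$|g(a)||b|\le\max\{E(a),E(b)\}$, which gives \eqref{young}.

Since $k\ge1$, we have
$\min\{t,k^2\}\le\mathcal F_k(t)\le2\min\{t,k^2\}$. Hence
$\mathcal F_k(\theta^2t)\le2\theta^2\mathcal F_k(t)$ for $\theta\ge1$, and
\eqref{double} follows.

For $|a|\le1$ the left side of \eqref{key} is bounded. For $|a|\ge1$ we have
$1\le\e+\mathcal F_k(|a|^2)\le(\e_0+2)|a|^2$, so
$|a|\le|g(a)|\le C|a|^{p-1}$. Therefore $|a|^2\le E(a)$ and
$|g(a)|^q=|g(a)|\,|g(a)|^{1/(p-1)}\le CE(a)$.

For \eqref{poincare}, translate $\Omega$ into a slab
$(0,\ell)\times\R^{N-1}$ with $\ell\ge1$, and extend $v$ by zero. On almost
every segment crossing the slab in the $x_1$-direction, $v$ is absolutely
continuous and vanishes at both ends. Hence, on such a segment,
$2|v(s)|\le\frac1\ell\int_0^\ell|\ell\nabla v(t)|\,dt$. Multiplying by
$|g(v(s))|$ and using \eqref{young}, we get
\[
2E(v(s))\le E(v(s))+\frac1\ell\int_0^\ell E(\ell\nabla v(t))\,dt .
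\]
Subtract $E(v(s))$, integrate over the slab and apply \eqref{double}. This
gives \eqref{poincare} with $C=(2\ell)^p$.\qed

\end{document}
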